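# The Price of Mechanism Sparsity: Approximate Fits, Graph Homomorphisms and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanism sparsity identifies latent factors by choosing a sparsest model among those that reproduce the data distribution exactly. A learner, however, trades likelihood against edges. We determine this trade-off for nonparametric latent dynamics observed through an invertible decoder. Under variability and influence conditions, a learned graph can fit the data to arbitrary accuracy in Kullback–Leibler divergence if and only if the true graph has a *homomorphism* into it. The "if" direction needs neither condition. In particular, without actions a single edge approximates every process in the model class, and no positive sparsity penalty selects a true graph with more than one edge. We then find what each graph costs. For regular ground truths and learned mechanisms of *roughness* at most $K$, the best divergence is of order exactly $K^{-2/(s-1)}$, where $s$ is the least possible size of the largest fibre of a homomorphism. As the penalty grows, the learned graph therefore passes through sparsest quotients of the true graph with larger and larger blocks. Finally, we show that bounding roughness makes the exact disentanglement guarantee stable, with no constraint on the decoder, and that this fails under observation noise.

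**Keywords:** causal representation learning, mechanism sparsity, approximate identifiability, graph homomorphisms, nonlinear independent component analysis

## 1 Introduction

Causal representation learning tries to recover the variables of a system, and the graph that links them, from raw observations such as video (Schölkopf et al., 2021). Independence assumptions alone cannot do this (Hyvärinen and Pajunen, 1999), so the field looks for inductive biases that can. Lachapelle et al. (2022, 2026) proposed *mechanism sparsity*: prefer latent dynamics in which each factor depends on few past factors and few actions. Their nonparametric theorems show that a model fitting the data exactly must contain a relabelled copy of the true graph. If it has no further edges, its representation is disentangled up to an explicit ambiguity.

The principle is meant to be used as a regularizer, and a regularizer compares models that do not fit exactly. Whether it selects the true graph depends on a question that exact identifiability leaves open: *how much likelihood is lost by using a given wrong graph?* The existing theorems say that a graph with too few edges never attains zero loss. They do not say whether the loss can be arbitrarily small.

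We answer this question in the same nonparametric model class. An exact fit requires an injective edge-preserving map from the true graph to the learned one. An approximate fit requires only an edge-preserving map. The failure of injectivity is paid for by oscillation of the learned mechanisms, at a rate determined by one integer attached to the two graphs.

| | Learned mechanisms | Conclusion |
|---|---|---|
| **Thm. 1** | Unrestricted | The best divergence is $0$ iff a homomorphism exists |
| **Thm. 2** | Roughness $\le K$ | The best divergence is of order $K^{-2/(s-1)}$ |
| **Thm. 3** | Roughness $\le K$ | Sparse near-optimal models are nearly disentangled |
| **Prop. 1** | Gaussian, with observation noise | One self-loop and one edge per action suffice |

*Table 1: Summary of the results.*

**Summary of our contributions:**

1. We characterize the graphs that can approximate a latent process (Theorem 1). As a consequence, sparsity-penalized likelihood fails over the full nonparametric class, even with infinite data (Corollary 1).
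2. We prove matching upper and lower bounds on the loss incurred by every candidate graph (Theorem 2). These determine the regularization path, including a sharp threshold of order $K^{-2}$ for the penalty (Corollary 2).
3. We show when a constraint on the mechanisms restores disentanglement (Theorem 3 and Proposition 1).

**Overview.** Section 2 sets up the problem. Section 3 states and illustrates the results, and Section 4 proves them. Section 5 discusses earlier work. Technical lemmas are in the appendix.

**Notation.** We write $[d]=\{1,\dots,d\}$, $z_B$ for a subvector, $w_{-k}$ for $w$ without its $k$th entry, and $\|G\|_0$ for the number of edges of $G$. The squared Hellinger distance is $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most $\mathrm{KL}(P\|Q)$. Convergence in law is denoted by $\Rightarrow$, and $\xi_n=o_P(\delta_n)$ means that $\xi_n/\delta_n\to0$ in probability. Constants $c,C>0$ may depend on the ground truth and may change from line to line.

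## 2 Problem Setting, Homomorphisms & Roughness

### 2.1 The Latent Model and Its Excess Risk

We use the model of Lachapelle et al. (2026). There are latent vectors $z^1,\dots,z^T\in\mathbb R^d$ with $d\ge2$. The actions $a^0,\dots,a^{T-1}\in\mathbb R^{d_a}$ are independent and uniform on a set $\mathcal A$ that is finite or a compact box. Passive observation ($d_a=0$) and static data ($T=1$) are special cases. We observe the actions and $x^t=f(z^t)$, where $f$ is a diffeomorphism onto its image. Observation noise is treated in Section 3.4.

**Assumption 1 (Ground-truth model).** The transitions factorize as
$$p(z^t\mid z^{<t},a^{<t})=\prod_{i=1}^d p_i(z_i^t\mid z^{<t},a^{<t}),$$
with mechanisms $p_i$ that are positive and $C^2$ in their continuous arguments. They follow a graph $G=[G^z,G^a]$: $p_i$ depends on $z_j^{<t}$ only if $G^z_{ij}=1$, and on $a_\ell^{<t}$ only if $G^a_{i\ell}=1$. Moreover, $\mathbb E|z^t|^2$ and $\mathbb E|\log p_i|$ are finite.

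A **learned model** is a triple $\hat\theta=(v,q,\hat G)$. Here $v$ is a diffeomorphism of $\mathbb R^d$, and $q=\prod_kq_k$ is a transition model with positive $C^2$ mechanisms that follow $\hat G$. The learned decoder is $f\circ v$, and every decoder with the same image as $f$ has this form. The learned representation is $w^t=v^{-1}(z^t)$.

Let $\hat p$ be the density of $(v(w^1),\dots,v(w^T))$ when $w^{\le T}$ is drawn from $q$. The **excess risk** is
$$D(\hat\theta):=\mathbb E\log\frac{p(z^{\le T}\mid a^{<T})}{\hat p(z^{\le T}\mid a^{<T})}.$$
It equals the Kullback–Leibler divergence between the true and learned laws of the observations.

We sometimes apply the standard normal distribution function $\Phi$ to every latent coordinate, so that the latent space becomes $(0,1)^d$. We call these **cube coordinates**. The change affects neither the graphs nor $D$.

### 2.2 Homomorphisms, Roughness and the Price of a Graph

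**Definition 1 (Homomorphism and load).** A map $\phi:[d]\to[d]$ is a *homomorphism* from $G$ to $\hat G$ if
$$G^z_{ij}=1\implies \hat G^z_{\phi(i)\phi(j)}=1\qquad\text{and}\qquad G^a_{i\ell}=1\implies\hat G^a_{\phi(i)\ell}=1 .$$
Its *load* is $\max_k|\phi^{-1}(k)|$. We write $s(G,\hat G)$ for the least load of a homomorphism, and set it to $\infty$ if there is none. The graph containing only the edges forced by $\phi$ is the *quotient* of $G$ by $\phi$.

Thus $s(G,\hat G)=1$ exactly when $\hat G$ contains a relabelled copy of $G$.

**Definition 2 (Roughness).** The *roughness* of a density $g$ on $\mathbb R$ is $\operatorname{sd}(g)\int|g'|$, where $\operatorname{sd}$ is the standard deviation. The roughness of a learned model is the supremum of this quantity over all its mechanisms and all values of their parents.

Roughness is invariant under affine changes of variable. It equals $\sqrt{2/\pi}$ for every Gaussian. It is at most $2$ for every log-concave density, because such a density is unimodal and satisfies $\operatorname{sd}(g)\max g\le1$ (Lovász and Vempala, 2007). A bound on roughness constrains neither the decoder nor the way a mechanism depends on its parents.

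**Definition 3 (Price of a graph).** For $K\le\infty$, let $\mathcal E(\hat G,K)$ be the infimum of $D(\hat\theta)$ over learned models with graph $\hat G$ and roughness at most $K$.

### 2.3 Variability and Influence

Our lower bounds need the past to affect the present. It is enough to require this at the last transition. We call $u=(z^{<T},a^{<T})$ the *context*, denote its law by $\rho$, and write $P_u$ for the law with density $p(\cdot\mid u)$. For four points of the latent space, let
$$\Delta_u(z,z';\tilde z,\tilde z'):=\log\frac{p(z\mid u)\,p(z'\mid u)}{p(\tilde z\mid u)\,p(\tilde z'\mid u)}.$$

**Assumption 2 (Sufficient variability).** There is a possibly empty set $\mathcal I\subseteq[d]$ such that $p_i(\cdot\mid u)=\mathcal N(\mu_i(u),1)$ for $i\in\mathcal I$ and the following holds. Whenever $\Delta_u(z,z';\tilde z,\tilde z')$ does not depend on $u$,
$$z+z'=\tilde z+\tilde z'\qquad\text{and}\qquad\{z_i,z_i'\}=\{\tilde z_i,\tilde z_i'\}\ \text{ for all } i\notin\mathcal I .$$

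In words, the obvious sufficient statistic for two draws from $P_u$ is minimal. Unit variance is only a choice of scale.

**Example 1 (Models with sufficient variability).**

(a) If $P_u=\mathcal N(\mu(u),I)$, then $\Delta_u=\mu(u)^\top(z+z'-\tilde z-\tilde z')+\text{const}$. Assumption 2 holds with $\mathcal I=[d]$ unless the range of $\mu$ lies in an affine hyperplane. This is Assumption 10 of Lachapelle et al. (2026) for their main family of examples.

(b) For Gaussians with varying means and variances, the same condition on the $2d$ natural parameters gives Assumption 2 with $\mathcal I=\emptyset$.

(c) Let $z^T=\mu(u)+\text{noise}$, where $\mu$ is onto and the noises are independent logistic or Student variables. Let $\psi$ be the second derivative of the log-density of the $i$th noise. Differentiating twice in $\mu_i$ gives $\psi(z_i-m)+\psi(z_i'-m)=\psi(\tilde z_i-m)+\psi(\tilde z_i'-m)$ for all $m$. Since $\psi$ is integrable and nonzero, Fourier transforms show that the two pairs coincide.

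Call a vector *admissible* if it has one nonzero entry or is supported in $\mathcal I$. Let $H^\tau(z,u)$ be the matrix of mixed second derivatives of $\log p(z\mid u)$ in $z$ and $z^\tau$.

**Assumption 3 (Sufficient influence).** Let $\alpha,\beta$ be admissible.

1. If $\alpha^\top H^\tau\beta\equiv0$ for all $\tau$, then $\alpha_i\beta_j=0$ whenever $G^z_{ij}=1$.
2. If $\alpha^\top\nabla_z\log p(z\mid u)$ is unaffected by changing $a_\ell^\tau$ alone, for all $\tau$, then $\alpha_i=0$ whenever $G^a_{i\ell}=1$.

This follows from the spanning conditions of Lachapelle et al. (2026, Assumptions 6–8, or Assumption 11 in the Gaussian case), imposed on the last transition. When $\mathcal I=\emptyset$, it says only that every edge of $G$ is active in that transition.

For sharp rates we use a uniform version of Assumption 2 with $\mathcal I=\emptyset$.

**Assumption 4 (Regularity).** In cube coordinates, every $\log p_i$ is bounded and Lipschitz in the latent variables, uniformly in time and actions. Moreover, for all four points of the cube and all $i$,
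$$|z_i+z_i'-\tilde z_i-\tilde z_i'|^2+|z_iz_i'-\tilde z_i\tilde z_i'|^2\le C\operatorname{Var}_{u\sim\rho}\Delta_u(z,z';\tilde z,\tilde z').$$

**Example 2 (A nonparametric regular family).** On $(0,1)$, let
$$p_i(z\mid u)\propto\exp\{b_i(u)z+c_i(u)z^2+g_i(z,u)\},$$
where all functions are smooth, bounded and Lipschitz, and $1,b_1,c_1,\dots,b_d,c_d$ are linearly independent. The inequality in Assumption 4 holds if $g_i=0$. It persists whenever $\partial_zg_i$ and $\partial_z^2g_i$ are uniformly small. Indeed, $g(z)+g(z')$ is a Lipschitz function of $(z+z',zz')$ with constant $O(\|g'\|_\infty+\|g''\|_\infty)$. Such models exist on every graph in which each factor has a latent parent.

## 3 Approximate Fits via Graph Homomorphisms

### 3.1 A First Insight: Two Factors in One Coordinate

Take two independent Markov chains on $(0,1)$, so that $G$ has two self-loops. Cut the square into $n^2$ cells and visit them along a snake-shaped path. Let the leading digits of $w_1$ record the place of the current cell along the path. The remaining digits and $w_2$ record the position inside the cell.

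For large $n$, the current cell almost determines the law of the next cell, and the position inside a cell is almost uniform whatever the past. The single edge $w_1\to w_1$ therefore describes the process with a relative error of order $1/n$ in density, which costs $n^{-2}$ in divergence. The mechanism of $w_1$ oscillates once per row of cells, so its roughness is of order $n$. Merging $s$ factors takes a path of length $n^{s-1}$, which suggests a price of $K^{-2/(s-1)}$.

This argument is informal, and Section 4.1 makes it precise. Most of our work goes into showing that no other construction reaches more graphs or a better rate.

### 3.2 Which Graphs Can Approximate the Data

**Theorem 1 (Homomorphism criterion).** Let the ground truth satisfy Assumption 1.

(a) If $\phi$ is a homomorphism from $G$ to $\hat G$, then $\mathcal E(\hat G,\infty)=0$. The approximating models can be chosen so that $z^t_{\phi^{-1}(k)}$ is a function of $w_k^t$ alone, up to an error that vanishes in probability.

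(b) Further assume:

1. **[Sufficient variability]** Assumption 2;
2. **[Sufficient influence]** Assumption 3.

Then $\mathcal E(\hat G,\infty)=0$ if and only if there is a homomorphism from $G$ to $\hat G$.

Taking $\phi$ constant in (a) gives the following.

**Corollary 1 (Collapse).** Under Assumption 1, let $\hat G_0$ consist of a self-loop at $w_1$ and an edge from each action coordinate to $w_1$. Then $\mathcal E(\hat G_0,\infty)=0$. If $\|G\|_0>1+d_a$, then for every $\lambda>0$, every model with at least $\|G\|_0$ edges misses the infimum of $D+\lambda\|\hat G\|_0$ by at least $\lambda$.

Knowing the true number of edges does not help. Collapsed models satisfy the constraint $\|\hat G\|_0\le\|G\|_0$ and come arbitrarily close to the optimal likelihood. None of this contradicts exact identifiability, since the infimum need not be attained.

**Example 3 (Likelihood detects colourability).** Suppose that Assumptions 1–3 hold, there are no actions, and $G$ has no self-loops. Let $\hat G$ contain the six edges between three distinct coordinates and nothing else. Then $\mathcal E(\hat G,\infty)=0$ exactly when the undirected graph underlying $G$ is 3-colourable.

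### 3.3 The Price of Each Graph and the Regularization Path

We read $K^{-2/(s-1)}$ as $0$ when $s=1$ and as $1$ when $s=\infty$.

**Theorem 2 (Sharp price of sparsity).** Let the ground truth satisfy Assumption 1. Further assume:

1. **[Regularity]** Assumption 4;
2. **[Active edges]** Assumption 3 with $\mathcal I=\emptyset$.

Then there are $c,C>0$ and $K_0\ge1$ such that, for every graph $\hat G$ and all $K_0\le K<\infty$,
$$c\,K^{-2/(s-1)}\le\mathcal E(\hat G,K)\le C\,K^{-2/(s-1)},\qquad s=s(G,\hat G).$$

The exponent depends only on the two graphs, and the lower bound holds for all decoders.

The theorem tells us what the penalized objective selects. Let $e(s)$ be the least number of edges in a quotient of $G$ by a map of load at most $s$. In particular, $e(1)=\|G\|_0$.

**Corollary 2 (Regularization path).** In the setting of Theorem 2, there are $c',C'>0$ with the following property. Let $K\ge K_0$, $s\in[d]$ and $\lambda>0$ satisfy
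$$C'K^{-2/(s-1)}\le\lambda\le c'K^{-2/s}.$$
Among models of roughness at most $K$, take any whose objective $D+\lambda\|\hat G\|_0$ is within $\lambda/2$ of the infimum. Then its graph is a quotient of $G$ by a map of load at most $s$, and has exactly $e(s)$ edges.

**Proof.** For large $C'$, the upper bound of Theorem 2 shows that the infimum is at most $\lambda(e(s)+1/4)$. The chosen model thus satisfies $D+\lambda\|\hat G\|_0\le\lambda(e(s)+3/4)$. Hence $\|\hat G\|_0\le e(s)$ and $D\le\lambda(\|G\|_0+1)$. For small $c'$, the lower bound of Theorem 2 then excludes $s(G,\hat G)\ge s+1$. So $\hat G$ contains a quotient of load at most $s$. That quotient has at least $e(s)$ edges and must equal $\hat G$. ∎

The true graph is therefore selected when $0<\lambda\le c'K^{-2}$. This threshold is sharp whenever $e(2)<e(1)$, for instance when two factors have self-loops. Indeed, the first part of the proof shows that at most $e(2)$ edges are kept once $\lambda\ge C'K^{-2}$.

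**Example 4 (Tree, robot and ball).** In the running example of Lachapelle et al. (2026), $G^z$ is the full $3\times3$ lower triangle and one action drives the robot. Here $e(1)=7$, $e(2)=4$ and $e(3)=2$. With regular mechanisms, the three objects get separate nodes when $\lambda\ll K^{-2}$. The robot is fused with the tree or the ball when $K^{-2}\ll\lambda\ll K^{-1}$. All three are fused when $K^{-1}\ll\lambda\ll K^{-2/3}$. In these regimes the penalty saves edges by merging variables, and no true dependency is dropped.

### 3.4 Restoring Disentanglement by Bounding Roughness

The next result also covers Gaussian ground truths, for which sparsity is needed to resolve rotations.

**Theorem 3 (Stable disentanglement).** Let Assumptions 1–3 hold. For every $K<\infty$ and $\eta>0$ there is $\epsilon>0$ with the following property. Suppose a learned model satisfies:

1. **[Approximate fit]** $D(\hat\theta)\le\epsilon$;
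2. **[Bounded roughness]** its roughness is at most $K$.

Then $s(G,\hat G)=1$. Further assume:

3. **[Sparsity]** $\|\hat G\|_0\le\|G\|_0$.

Then, after relabelling the learned coordinates, $\hat G=G$. Moreover, there are scalar functions $g_k$ and an orthogonal matrix $M$ such that, for all $t$,
$$\mathbb P\big(|z^t-M\,(g_1(w_1^t),\dots,g_d(w_d^t))^\top|>\eta\big)\le\eta .$$
Here $M_{ik}\neq0$ only if every parent of $i$ is a parent of $k$ and every child of $i$ is a child of $k$.

The last condition says that $M$ is $G^a$-, $G^z$- and $(G^z)^\top$-preserving in the sense of Lachapelle et al. (2026). Under their graphical criterion, $M$ is diagonal. The theorem applies with $K=2$ to all log-concave learned mechanisms.

Now let $x^t=f(z^t)+\sigma n^t$, with standard Gaussian noise and known $\sigma>0$, and let $D$ be the divergence between the laws of the noisy observations. Our upper bounds remain valid by the data processing inequality. The lower bounds do not.

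**Proposition 1 (Collapse under observation noise).** Let Assumption 1 hold, with $\sigma>0$, $\mathcal A$ finite and $\mathbb E|f(z^t)|^2<\infty$. Then there are models with graph $\hat G_0$ and Gaussian mechanisms for which $D\to0$.

The proof is in Appendix B.

## 4 Proofs of Theorems 1, 2 & 3

We use two published results.

- **Brenier and Gangbo (2003).** If $d\ge2$, every Borel map of the unit cube that preserves Lebesgue measure is a limit in measure of volume-preserving diffeomorphisms of the cube.
- **Cramér (1936).** If a sum of independent random variables is Gaussian, then each summand is Gaussian, possibly degenerate. Applying this to linear functionals gives the same statement for random vectors.

### 4.1 Building Models from a Homomorphism

We work in cube coordinates. Let $\phi$ be a homomorphism and $B_k=\phi^{-1}(k)$. Choose Borel maps $\gamma_k:(0,1)\to(0,1)^{B_k}$ that carry the uniform law to the uniform law, for instance by dealing out binary digits. Let $\gamma(w)$ be the vector whose block $B_k$ is $\gamma_k(w_k)$. Then $\gamma$ preserves Lebesgue measure. Define
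$$q_k^0(w_k^t\mid w^{<t},a^{<t}):=\prod_{i\in B_k}p_i\big(\gamma(w^t)_i\mid\gamma(w^{<t}),a^{<t}\big),\tag{1}$$
where an empty product is $1$. Each $q_k^0$ is a density in $w_k^t$, and $q^0$ follows $\hat G$ because $\phi$ is a homomorphism. Let $\mathbb E^0$ denote expectation under $q^0$. Under $q^0$, the sequence $\gamma(w^{\le T})$ has the true law, so $\mathbb E^0|\log q_k^0|<\infty$.

Neither $q^0$ nor $\gamma$ is smooth. The following lemma deals with $\gamma$.

**Lemma 1 (Realization).** Let $q$ be a transition model on the cube that follows $\hat G$, with $C^2$ mechanisms whose logarithms are bounded. There are diffeomorphisms $v_n$ such that
$$D(v_n,q,\hat G)\longrightarrow\sum_{t,k}\mathbb E^0\log(q_k^0/q_k),$$
and $z^t-\gamma(w^t)\to0$ in probability, where $w^t=v_n^{-1}(z^t)$.

**Proof.** Take volume-preserving diffeomorphisms $v_n\to\gamma$ in measure. The true density of $w^{\le T}$ is $p(v_n(w^{\le T})\mid a^{<T})$. By continuity of $p$, it converges in measure to $p(\gamma(w^{\le T})\mid a^{<T})$, which is the joint density of $q^0$. By Scheffé's lemma, the convergence holds in total variation. This also gives the last claim.

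Since $v_n$ preserves volume,
$$D(v_n,q,\hat G)=\mathbb E\log p(z^{\le T}\mid a^{<T})-\sum_{t,k}\mathbb E\log q_k(w_k^t\mid w^{<t},a^{<t}).$$
The first term equals $\sum_{t,k}\mathbb E^0\log q_k^0$. The second sum tends to $\sum_{t,k}\mathbb E^0\log q_k$, because its integrands are bounded. ∎

**Proof of Theorem 1(a).** Fix $t$ and $k$, and let $\psi_N$ be $\log q_k^0$ clipped to $[-N,N]$. Then $\mathbb E^0\psi_N\to\mathbb E^0\log q_k^0$ and $\int_0^1e^{\psi_N}dw_k^t\le1+e^{-N}$. So the mechanism $q_k\propto e^{\psi_N}$ has $\mathbb E^0\log(q_k^0/q_k)\to0$.

Now extend $\psi_N$ by zero and mollify it in the continuous variables on which it depends. The mollified functions converge boundedly and almost everywhere, and so do their normalizing constants. This gives smooth mechanisms that follow $\hat G$, have bounded logarithms, and make $\mathbb E^0\log(q_k^0/q_k)$ as small as we like. Lemma 1 concludes. ∎

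**Proof of the upper bound in Theorem 2.** A density $g$ on $(0,1)$ corresponds to the density $g(\Phi)\Phi'$ on $\mathbb R$. If $g\le C$, the latter has bounded variance, and its roughness is at most $C(1+\int_0^1|g'|)$. The ground truth therefore has finite roughness, which settles the case $s=1$. For $s=\infty$, uniform mechanisms and $v=\mathrm{id}$ give $D\le C$.

Let $\phi$ have load $s\ge2$, and fix an integer $n\ge1$. For a block of size $r\ge1$, order the $n^r$ cells of side $1/n$ so that consecutive cells share a face. Split $(0,1)$ into $n^r$ equal intervals, and choose $\gamma_k$ to map the $j$th interval into the $j$th cell. Consider the step function that sends the $j$th interval to the centre of the $j$th cell, extended by constants outside $(0,1)$. Mollifying it at a scale below the interval length gives a smooth curve $\tilde\gamma_k$ in a compact part of the open cube, with
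$$\operatorname{length}(\tilde\gamma_k)\le n^{r-1},\qquad\sup|\tilde\gamma_k-\gamma_k|\le C/n .$$

Define $q_k$ by (1) with $\tilde\gamma$ in place of $\gamma$, followed by normalization. It is $C^2$, follows $\hat G$, and has a bounded logarithm. Since $\log p_i$ is Lipschitz, $q_k/q_k^0=1+O(1/n)$ uniformly. The Kullback–Leibler divergence is at most the chi-square divergence, so $\mathbb E^0\log(q_k^0/q_k)\le Cn^{-2}$. The length bound shows that the roughness is at most $Cn^{s-1}$. Take $n=\lfloor(K/C)^{1/(s-1)}\rfloor$ and apply Lemma 1. ∎

### 4.2 Limits of Near-Optimal Models

The converse statements cannot use derivatives of $v$, which may blow up as $D\to0$. We follow likelihood ratios instead, because the Jacobian of $v$ cancels from them. Let $\Pi_B$ be the projection onto the coordinates in $B$.

**Proposition 2 (Limit structure).** Let Assumptions 1 and 2 hold, and let $\hat\theta_n=(v_n,q^n,\hat G)$ satisfy $D(\hat\theta_n)\to0$. Along a subsequence, there are matrices $A_k=\Pi_{B_k}+\Sigma_k$ with $\sum_kA_k=I$. The possibly empty sets $B_k$ partition $[d]\setminus\mathcal I$, and the $\Sigma_k$ are positive semidefinite and supported in $\mathcal I\times\mathcal I$. With $V_k$ the range of $A_k$, the following hold.

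1. There are functions $y_k^n:\mathbb R\to V_k$ such that $z^t-\sum_ky_k^n(w_k^t)\to0$ in probability, for all $t$.
2. If $\hat G^z_{kl}=0$, then $A_kH^\tau A_l\equiv0$ for all $\tau$. If $\hat G^a_{k\ell}=0$, then $A_k\nabla_z\log p(z\mid u)$ is unaffected by changing $a_\ell^\tau$ alone.
3. If the roughness of $\hat\theta_n$ is bounded, then $\dim V_k\le1$ for all $k$.

The matrices $\Sigma_k$ appear because a Gaussian factor can be shared between coordinates. For example, $\mathcal N(\mu,1)$ is the law of a sum of two independent $\mathcal N(\mu/2,1/2)$ variables.

**Proof.** *Step 0: Likelihood ratios are nearly additive.* Write $q^n(\cdot\mid u)$ for the learned last transition given $(v_n^{-1}(z^{<T}),a^{<T})$. Let $\varepsilon_n(u)$ be the squared Hellinger distance between its image under $v_n$ and $P_u$. By the chain rule for divergences, $\int\varepsilon_n\,d\rho\le D(\hat\theta_n)$.

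Fix $\delta_n\in(0,1]$ with $D(\hat\theta_n)=o(\delta_n^2)$. The choice $\delta_n=1$ suffices here, and Section 4.4 uses a smaller one. Call a convergent sequence of contexts $u_n$ *good* if $\varepsilon_n(u_n)=o(\delta_n^2)$. Since $\rho$ has full support, every context is the limit of a good sequence (Lemma 3(a)).

Fix a good sequence $u_n^0\to u^0$. Let $W\sim q^n(\cdot\mid u_n^0)$ and $Z=v_n(W)$. The coordinates of $W$ are independent, and the law of $Z$ tends to $P_{u^0}$ in total variation. Put
$$\Lambda_u:=\log\frac{p(\cdot\mid u)}{p(\cdot\mid u^0)},\qquad h_k^n(\cdot\,;u):=\log\frac{q_k^n(\cdot\mid u)}{q_k^n(\cdot\mid u_n^0)}.$$
For every good sequence $u_n\to u$, Lemma 2 and the tightness of $Z$ give
$$\log\frac{p(Z\mid u_n)}{p(Z\mid u_n^0)}=\sum_kh_k^n(W_k;u_n)+o_P(\delta_n).\tag{2}$$
The left side equals $\Lambda_u(Z)+o_P(1)$.

We record two facts. First, each $h_k^n(W_k;u_n)$ is tight. It is tight from above because its exponential has mean one, and the sum over $k$ is tight by (2). Second, the functions $\Lambda_u$ separate the points of $\mathbb R^d$. This is Assumption 2 with $z'=\tilde z'$.

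*Step 1: Swapping coordinates.* Let $W^*$ be an independent copy of $W$. For $S\subseteq[d]$, let $W^S$ take its coordinates in $S$ from $W$ and the others from $W^*$, and let $Z^S=v_n(W^S)$. Every $W^S$ has the law of $W$, so (2) applies to it.

Let $S$ and $S'$ be disjoint. Any function that is a sum over coordinates takes the same total on $(W^{S\cup S'},W^\emptyset)$ as on $(W^S,W^{S'})$. Hence every weak limit of the tight family $(Z^S)_S$ satisfies
$$\Lambda_u(Z^{S\cup S'})+\Lambda_u(Z^\emptyset)=\Lambda_u(Z^S)+\Lambda_u(Z^{S'}).$$
This holds almost surely for a countable dense set of contexts, and so for all contexts by continuity. By Assumption 2, such a limit has $Z^{S\cup S'}+Z^\emptyset=Z^S+Z^{S'}$, and $Z_i^\emptyset\in\{Z_i^S,Z_i^{S'}\}$ for $i\notin\mathcal I$. With $Y_k^n:=Z^{\{k\}}-Z^\emptyset$, it follows that
$$Z-Z^\emptyset-\sum_kY_k^n=o_P(1),\qquad Y_{k,i}^nY_{l,i}^n=o_P(1)\quad(k\ne l,\ i\notin\mathcal I).\tag{3}$$

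We now fix the value of $W^*$. By tightness, there is a nonnegative increasing function $\Psi\to\infty$ with $\sup_n\mathbb E\Psi(|Z|)<\infty$. By Markov's inequality, $\sum_S\mathbb E[\Psi(|Z^S|)\mid W^*]$ is at most a fixed constant with probability at least $1/2$. By Lemma 3(b), we can freeze $W^*$ at values where this bound holds and (3) persists.

After freezing, $Z^\emptyset$ is deterministic and bounded, and $Y_k^n$ is a tight function of $W_k$. Along a subsequence, $Z^\emptyset\to b$ and $Y_k^n\Rightarrow Y_k$. The $Y_k$ are independent, and $b+\sum_kY_k\sim P_{u^0}$.

*Step 2: Identifying the summands.* For $i\notin\mathcal I$ and $k\neq l$, the independent variables $Y_{k,i}$ and $Y_{l,i}$ have product zero. One of them therefore vanishes almost surely. Since $\sum_k Y_{k,i}$ has a density, exactly one $k$ has $Y_{k,i}\not\equiv0$. We put $i$ in that $B_k$.

Condition on all the subvectors $Y_{k,B_k}$. The vectors $Y_{k,\mathcal I}$ remain independent, and the conditional law of the $k$th depends only on $Y_{k,B_k}$. Since $P_{u^0}$ is a product, their sum is conditionally Gaussian, with a fixed mean and identity covariance. By Cramér's theorem, each is conditionally Gaussian, with some mean $m_k$ and covariance $\Sigma_k$.

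The pairs $(m_k,\Sigma_k)$ are independent across $k$ and have a constant sum, so they are constant. Hence $\sum_kA_k=I$, and $Y_k-m_k$ has a positive density on $V_k$. Define
$$y_k^n(W_k):=\operatorname{proj}_{V_k}(Y_k^n-m_k)+A_k\Big(b+\sum_lm_l\Big).$$
Then
$$Z=\sum_ky_k^n(W_k)+o_P(1),\tag{4}$$
and $y_k^n(W_k)$ converges in law to a vector with a positive density on $V_k$.

The error in (4) is a function of $Z$, and it tends to zero in $P_{u^0}$-probability. The law of $z^t$ is absolutely continuous with respect to $P_{u^0}$, so claim 1 follows.

*Step 3: Missing edges.* Let $\tilde W$ be $W$ with its $k$th coordinate redrawn independently, and let $\tilde Z=v_n(\tilde W)$. By (4),
$$(Z,\tilde Z)\text{ converges to a law with support }\{(z,\tilde z):z-\tilde z\in V_k\}.\tag{5}$$

Suppose $\hat G^z_{kl}=0$. Build a random context $U_n$ from $T-1$ independent copies of $Z$ and uniform actions. Obtain $\tilde U_n$ by redrawing the $l$th learned coordinate at time $\tau$. The laws of both contexts converge in total variation to a law that is absolutely continuous with respect to $\rho$. Thus $\varepsilon_n(U_n)+\varepsilon_n(\tilde U_n)=o_P(\delta_n^2)$.

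Take any contexts $u,\tilde u$ that differ by adding a vector of $V_l$ to $z^\tau$. By (5) for the index $l$, and by Lemma 3(a), there are good sequences $u_n\to u$ and $\tilde u_n\to\tilde u$ whose learned coordinates differ only in $w_l^\tau$. Because the edge is missing, $h_k^n(\cdot\,;u_n)=h_k^n(\cdot\,;\tilde u_n)$.

Apply (2) to both sequences, at $W$ and at $\tilde W$. All the terms $h^n$ cancel from the double difference, so
$$(\Lambda_u-\Lambda_{\tilde u})(Z)-(\Lambda_u-\Lambda_{\tilde u})(\tilde Z)=o_P(1).$$
By (5) and continuity, $\Lambda_u-\Lambda_{\tilde u}$ is constant along $V_k$. That is, $A_k\nabla_z\log p(z\mid u)=A_k\nabla_z\log p(z\mid\tilde u)$. Differentiating in $z^\tau$ along $V_l$ gives $A_kH^\tau A_l=0$.

If $\hat G^a_{k\ell}=0$, obtain $\tilde U_n$ instead by redrawing $a_\ell^\tau$ conditionally on the other action coordinates. Every pair of contexts differing only in $a_\ell^\tau$ lies in the limiting support, and the same argument applies. This proves claim 2.

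*Step 4: Bounded roughness.* Suppose $r=\dim V_k\ge2$. By Lemma 4, there are contexts $u^1,\dots,u^r$ such that $F=(\Lambda_{u^j})_{j\le r}$, restricted to $V_k$, has an invertible derivative somewhere. Choose good sequences $u_n^j\to u^j$. By Lemma 3, we can freeze $W_{-k}$ so that $\sum_{l\ne k}y_l^n(W_l)\to0$, while (2) for these sequences and (4) persist. This gives deterministic vectors $b_n$ with
$$\big(h_k^n(W_k;u_n^j)\big)_{j\le r}=F(y_k^n(W_k))+b_n+o_P(1).$$

By Skorokhod's theorem, we can couple $W_k$ with a vector $X$ having the limit law of $y_k^n(W_k)$, so that $y_k^n(W_k)-X=o_P(1)$. The right side is then $F(X)+b_n+o_P(\delta_n')$ for some $\delta_n'\to0$. With bounded roughness, this contradicts Lemma 5. ∎

### 4.3 Proofs of Theorem 1(b) and Theorem 3

**Proof of Theorem 1(b).** One direction is part (a). Suppose $\mathcal E(\hat G,\infty)=0$ and apply Proposition 2. Since $\sum_kA_k=I$, for each $i$ we can choose $\phi(i)$ with $(A_{\phi(i)})_{ii}>0$.

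Let $G^z_{ij}=1$. The vectors $\alpha=A_{\phi(i)}e_i$ and $\beta=A_{\phi(j)}e_j$ are admissible, and $\alpha_i\beta_j>0$. By Assumption 3, $\alpha^\top H^\tau\beta\not\equiv0$ for some $\tau$. Claim 2 of Proposition 2 then gives $\hat G^z_{\phi(i)\phi(j)}=1$. Action edges are handled in the same way, using the second part of Assumption 3. So $\phi$ is a homomorphism. ∎

**Proof of Theorem 3.** If the statement fails, there is a sequence of counterexamples with $D\to0$, and we may assume that they share one graph $\hat G$. By Proposition 2, $A_k=\alpha_k\alpha_k^\top$. The square matrix $M=[\alpha_1\cdots\alpha_d]$ satisfies $MM^\top=I$, and its columns are admissible.

The rest follows the counting argument of Lachapelle et al. (2026). Since $\det M\ne0$, we can relabel the learned coordinates so that $M$ has no zero on its diagonal. Claim 2 and Assumption 3 give
$$G^z_{ij}M_{ik}M_{jl}\ne0\implies\hat G^z_{kl}=1,\qquad G^a_{i\ell}M_{ik}\ne0\implies\hat G^a_{k\ell}=1 .$$
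Taking $k=i$ and $l=j$ shows that $\hat G$ contains $G$. Under the sparsity condition, $\hat G=G$. Taking only $l=j$, and then only $k=i$, gives the stated support of $M$.

Finally, write $y_k^n=g_k^n\alpha_k$. By claim 1, the probability bound holds for large $n$. The models were thus not counterexamples. ∎

### 4.4 Proof of the Lower Bound in Theorem 2

The case $s=1$ is trivial, and the case $s=\infty$ follows from Theorem 1(b). There are finitely many graphs, so we may fix $\hat G$ with $2\le s<\infty$.

If the bound fails, there are models with graph $\hat G$, roughness at most $K_n$ where $K_n\ge1$, and $D(\hat\theta_n)=o(K_n^{-2/(s-1)})$. Choose $\delta_n\in(0,1]$ with
$$D(\hat\theta_n)=o(\delta_n^2)\qquad\text{and}\qquad K_n\delta_n^{s-1}\to0 .\tag{6}$$
Run the proof of Proposition 2 with this $\delta_n$ and $\mathcal I=\emptyset$. Below, bars denote cube coordinates, and $\bar Y_k^n:=\bar Z^{\{k\}}-\bar Z^\emptyset$.

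*Sharpening Step 1.* For any context $u$, let $\xi_u$ be the error in (2) with $u$ in place of $u_n$. The true log-likelihood ratios are now uniformly bounded, so Lemma 2 gives
$$\mathbb E[1\wedge\xi_u^2]\le C\big(\varepsilon_n(u)+\varepsilon_n(u_n^0)\big).$$
At the four points $(Z^{S\cup S'},Z^\emptyset;Z^S,Z^{S'})$, the quantity $\Delta_u-\Delta_{u_n^0}$ is bounded and is a signed sum of four such errors. Integrating its second moment over $u$ gives $\mathbb E\operatorname{Var}_{u\sim\rho}\Delta_u=o(\delta_n^2)$.

We combine Assumption 4 with the scalar identity
$$(\tilde z-z')(\tilde z'-z')=(\tilde z\tilde z'-zz')-z'(\tilde z+\tilde z'-z-z').$$
This improves (3) to
$$\bar Z-\bar Z^\emptyset-\sum_k\bar Y_k^n=o_P(\delta_n),\qquad\bar Y_{k,i}^n\bar Y_{l,i}^n=o_P(\delta_n)\quad(k\ne l).\tag{7}$$

Freeze $W^*$ so that (7) persists as well, and let $(B_k)$ be the partition produced in Step 2. For $i\in B_k$, the limit law of $\bar Y_{k,i}^n$ has no atom. The second part of (7) therefore gives $\bar Y_{l,i}^n=o_P(\delta_n)$ for all $l\ne k$. Setting $g_k^n(W_k):=\bar Z^{\{k\}}_{B_k}$, the first part gives
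$$\bar Z_{B_k}=g_k^n(W_k)+o_P(\delta_n)\qquad\text{for every }k.\tag{8}$$

*One coordinate carries at least $s$ factors.* By the proof of Theorem 1(b), the map sending $B_k$ to $k$ is a homomorphism. Some block, say $B_1$, thus has $r\ge s$ elements. The functions $\sum_{i\in B_1}\log\big(p_i(\cdot\mid u)/p_i(\cdot\mid u^0)\big)$ separate the points of $(0,1)^{B_1}$. Lemma 4 selects $r$ of them, with contexts $u^1,\dots,u^r$, whose gradients are independent somewhere.

Choose good sequences $u_n^j\to u^j$, and define
$$F_k^n(\bar z_{B_k}):=\Big(\sum_{i\in B_k}\log\frac{p_i(\bar z_i\mid u_n^j)}{p_i(\bar z_i\mid u_n^0)}\Big)_{j\le r},\qquad \mathbf h_k^n:=\big(h_k^n(\cdot\,;u_n^j)\big)_{j\le r}.$$
The maps $F_k^n$ are uniformly Lipschitz, so (2) and (8) give
$$\sum_k\big[\mathbf h_k^n(W_k)-F_k^n(g_k^n(W_k))\big]=o_P(\delta_n).$$
The summands are independent. Freezing $W_{-1}$ shows that the first one equals $b_n+o_P(\delta_n)$ for deterministic vectors $b_n$. This statement involves only $W_1$, so we may combine it with (8) to obtain
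$$\mathbf h_1^n(W_1)=F_1^n(\bar Z_{B_1})+b_n+o_P(\delta_n).$$

The left side is tight. The law of $\bar Z_{B_1}$ converges in total variation to a law with a positive density. The maps $F_1^n$ converge locally in $C^1$ to a map with an invertible derivative at some point. Lemma 5 gives $K_n\delta_n^{r-1}\not\to0$. Since $r\ge s$, this contradicts (6). ∎

## 5 Related Work

**Mechanism sparsity.** The model, the influence conditions and the notion of graph-preserving maps are due to Lachapelle et al. (2022, 2026). Related sparsity principles cover instantaneous dependence (Li et al., 2024) and state-dependent graphs (Baumgartner et al., 2026). These are results on exact identifiability. To our knowledge, the graphs that fit approximately, and their prices, had not been determined.

**Nonlinear ICA with auxiliary variables.** Hyvärinen et al. (2019), Khemakhem et al. (2020) and Yao et al. (2022) exploit the fact that log-likelihood ratios are sums over latent coordinates. Assumption 2 is a global analogue of their variability conditions, and the swap in Step 1 is a finite-difference form of their cross-derivative argument. Their nonparametric theorems allow unrestricted conditionally independent mechanisms, which is the feature that Theorem 1(a) exploits.

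**Approximate identifiability.** The closest negative result is that of Nielsen et al. (2025). They construct pairs of softmax models with vanishing divergence and dissimilar representations, by letting the norms of the unembeddings grow in both models. In our results the ground truth is fixed. On the positive side, Lyu and Fu (2022) give finite-sample bounds for contrastive nonlinear ICA under bounds on fourth derivatives. Buchholz and Schölkopf (2024) and Nelson et al. (2026) obtain approximate recovery for nearly isometric or bi-Lipschitz decoders. These works do not study the selection of a latent graph, and our lower bounds assume no quantitative control of the decoder.

**Sources of the techniques.** Measure-preserving maps are the classical obstacle in nonlinear ICA (Hyvärinen and Pajunen, 1999). Hiding one variable in the digits of another underlies the hardness of conditional independence testing (Shah and Peters, 2020). Bailey and Telgarsky (2018) use space-filling curves to generate multivariate laws from fewer noise variables. Studying limits of models through their likelihood ratios is the approach of Le Cam (1986). The conclusion that a nearly additive function concentrates on one coordinate is in the spirit of Friedgut et al. (2002). For graph homomorphisms, see Hell and Nešetřil (2004).

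## 6 Conclusion

Exact fits are governed by embeddings of the true graph, and approximate fits by homomorphisms. With flexible mechanisms, a sparsity penalty therefore rewards packing several factors into one coordinate. For regular ground truths, merging $s$ factors at roughness $K$ costs order $K^{-2/(s-1)}$, so the penalty must shrink like $K^{-2}$ as the mechanisms become more expressive.

Several questions remain open. We have not determined the exponent for homoscedastic Gaussian ground truths, where a factor can be shared between coordinates, and the tolerance in Theorem 3 is not explicit. Our results also concern the population likelihood. The variational bound used by Lachapelle et al. (2026) encodes each frame separately, and we have not analysed whether it excludes the models of Proposition 1.

## Appendix A. Useful Lemmas

**Lemma 2 (Likelihood ratios).** Let $P_0,P_1,\hat P_0,\hat P_1$ have positive densities. Put $\Lambda=\log(p_1/p_0)$ and $\hat\Lambda=\log(\hat p_1/\hat p_0)$. Then
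$$\mathbb E_{\hat P_0}\frac{(e^{\hat\Lambda/2}-e^{\Lambda/2})^2}{1+e^\Lambda}\le\mathsf H^2(P_0,\hat P_0)+\mathsf H^2(P_1,\hat P_1).$$

**Proof.** We have
$$\sqrt{\hat p_0}\,(e^{\hat\Lambda/2}-e^{\Lambda/2})=(\sqrt{\hat p_1}-\sqrt{p_1})+e^{\Lambda/2}(\sqrt{p_0}-\sqrt{\hat p_0}).$$
Square, apply the Cauchy–Schwarz inequality, divide by $1+e^\Lambda$ and integrate. ∎

Where $|\Lambda|\le L$, the integrand in Lemma 2 is at least $c_L\min\{1,(\hat\Lambda-\Lambda)^2\}$.

**Lemma 3 (Selecting and freezing).** Let $\xi_n\to0$ in probability.

(a) Suppose $X_n\Rightarrow X$, where $X_n$ is defined on the same space as $\xi_n$, and let $x$ be in the support of $X$. Then there are outcomes along which $X_n\to x$ and $\xi_n\to0$.

(b) Suppose $\xi_n=\xi_n(W,W^*)$ with $W$ and $W^*$ independent. Then there are values $w_n^*$ such that $\xi_n(W,w_n^*)\to0$ in probability. They can be chosen in any prescribed sets of probability at least $1/2$. Alternatively, if $X_n$ in (a) is a function of $W^*$, they can be chosen so that $X_n\to x$.

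**Proof.** (a) For every $\eta>0$, the portmanteau theorem shows that $\{|X_n-x|<\eta,\ |\xi_n|<\eta\}$ has positive probability for large $n$. Let $\eta$ decrease slowly with $n$.

(b) The variable $\mathbb E[1\wedge|\xi_n|\mid W^*]$ has mean tending to zero. Apply Markov's inequality, or part (a), to this variable. ∎

**Lemma 4 (Separating families have full rank).** Suppose a family of $C^1$ functions separates the points of a nonempty open subset of $\mathbb R^r$. Then $r$ of them have linearly independent gradients at some point.

**Proof.** Let $m$ be the largest number of independent gradients at any point, attained at $x$ by $f_1,\dots,f_m$. Near $x$, the gradient of every member of the family lies in the span of $\nabla f_1,\dots,\nabla f_m$. Every member is thus constant on the local level set of $(f_1,\dots,f_m)$ through $x$. This set is a connected manifold of dimension $r-m$, so $m=r$. ∎

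**Lemma 5 (One mechanism traces a short curve).** Let $r\ge2$, $K_n\ge1$ and $0<\delta_n\le1$. Let $g_0^n,\dots,g_r^n$ be positive $C^1$ densities on $\mathbb R$ of roughness at most $K_n$. Let $W_n\sim g_0^n$ and $\mathbf h_n=(\log(g_j^n/g_0^n))_{j\in[r]}$. Suppose that $\mathbf h_n(W_n)$ is tight and
$$\mathbf h_n(W_n)=F_n(X_n)+b_n+o_P(\delta_n),$$
where:

- the vectors $b_n$ are deterministic;
- the laws of $X_n$ converge in total variation to a law with a positive density on an open set $\Omega\subseteq\mathbb R^r$;
- $F_n\to F$ locally in $C^1$ on $\Omega$, and the derivative of $F$ is invertible at some point.

Then $K_n\delta_n^{r-1}$ does not tend to zero.

**Proof.** There is a ball $O\subseteq\Omega$ on which $|F_n(x)-F_n(x')|\ge c|x-x'|$ for all large $n$. Let $\eta=\lim\mathbb P(X_n\in O)>0$, and choose $L$ with $\mathbb P(|\mathbf h_n(W_n)|>L)\le\eta/4$ for all $n$.

By an affine change of variable, we may assume that the density $g_*$ with the smallest variance among the $g_j^n$ has mean zero and variance one. Then $\int|(g_j^n)'|\le K_n$ for every $j$. Define
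$$E_n=\{w:\ |\mathbf h_n(w)|\le L,\ |w|\le R,\ g_0^n(w)\ge\zeta\}.$$
Where $|\mathbf h_n|\le L$, we have $g_0^n\le e^Lg_*$. By Chebyshev's inequality,
$$\mathbb P(W_n\notin E_n)\le\eta/4+e^L/R^2+2R\zeta\le\eta/2$$
for suitable constants $R$ and $\zeta$.

The curve $w\mapsto(g_0^n(w),\dots,g_r^n(w))$ has length at most $(r+1)K_n$. So $\mathbb R$ splits into $O(K_n/\delta_n)$ intervals, on each of which the curve moves by at most $\delta_n$. On $E_n$ all the densities are at least $\zeta e^{-L}$, where the logarithm is Lipschitz. Hence $\mathbf h_n(E_n)$ is covered by $O(K_n/\delta_n)$ sets of diameter $O(\delta_n)$.

Translate these sets by $-b_n$, enlarge them by $\delta_n$, and take their preimages under $F_n$ in $O$. The union of the preimages has volume $O(K_n\delta_n^{r-1})$, and it contains $X_n$ with probability at least $\eta/2-o(1)$. The laws of $X_n$ converge in total variation to an absolutely continuous law, so this volume cannot tend to zero. ∎

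## Appendix B. Proof of Proposition 1

Let $\mathfrak h=(t,a^{<t})$ range over the finitely many action histories. One scalar $\xi\sim\mathcal N(0,1)$ can supply the randomness of all transitions, so the true process can be written as $z^t=g(\xi,\mathfrak h)$ with $g$ Borel.

Fix $\eta>0$. Step functions are dense for convergence in probability. So there are finitely many disjoint compact intervals $I_j$ and pairwise distinct points $z_{j,\mathfrak h}$ with the following property: with probability at least $1-\eta$, $\xi$ lies in some $I_j$ and $|g(\xi,\mathfrak h)-z_{j,\mathfrak h}|<\eta$ for all $\mathfrak h$.

Choose offsets $m(\mathfrak h)$ that make all the intervals $I_j+m(\mathfrak h)$ disjoint, and view these as segments of the first axis of $\mathbb R^d$. Since $d\ge2$, some diffeomorphism sends their midpoints to the points $z_{j,\mathfrak h}$. Precompose it with one that shrinks each segment sufficiently toward its midpoint. The resulting $v$ maps each segment into the open $\eta$-ball around its target.

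Take $w_1^1\sim\mathcal N(m(1,a^0),1)$ and, for $t\ge2$,
$$w_1^t\sim\mathcal N\big(w_1^{t-1}+m(t,a^{<t})-m(t-1,a^{<t-1}),\ \delta^2\big).$$
Let all other coordinates be independent $\mathcal N(0,\delta^2)$ variables. This model has graph $\hat G_0$. Letting $\delta\to0$ and then $\eta\to0$ gives a sequence of models for which $v(w^{\le T})\Rightarrow z^{\le T}$, for every action sequence.

The learned observation densities are Gaussian convolutions of weakly convergent laws, so they converge pointwise to the true density. They are uniformly bounded above. By tightness, they are bounded below by $\exp(-C(1+|x^{\le T}|^2))$. Dominated convergence gives $D\to0$. ∎
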